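\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Maj}{\mathit{Maj}}
\newcommand{\case}[1]{\medskip\noindent\textbf{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Electing the last-placed candidate: reducibility to subsocieties in elections with three candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krukowski proved that anonymity, neutrality, Pareto optimality, reducibility to subsocieties and the duel property characterize majority (plurality) rule, and that the duel property can be dropped if there are at least four candidates. We ask how far from majority rule the first four axioms allow us to go if there are exactly three. We construct a rule which satisfies them and elects every candidate who receives at least one vote and trails both rivals by at least three votes. It therefore elects the last-placed candidate in almost all large profiles. We also give continuum many explicit rules which satisfy the four axioms and agree with majority rule up to any prescribed number of voters. Among duels without abstentions, each of our rules violates the duel property at just one vote count, up to renaming the candidates. If there is no such violation, the four axioms force a candidate who leads by two votes to win, and a lead of one vote does not suffice.
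\end{abstract}

\section{Introduction}
\label{section:intro}

``So the last shall be first, and the first last.'' These words close the parable of the labourers in the vineyard (Matthew 20:16), and few people would wish to find them in an electoral code. One purpose of voting axioms is to exclude such outcomes without naming the winner in advance. We shall see that four axioms which do this perfectly for two candidates, and for four or more, fail almost completely for three.

In the elections we consider, every voter supports one candidate or abstains, and the outcome is a single winner or a tie. Majority rule, also known as plurality rule, elects the candidate who has more votes than each rival and declares a tie if there is no such candidate. In 1952 May characterized it, for two candidates, by anonymity, neutrality and positive responsiveness (see \cite{May}). The later developments closest to our subject are these:

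\begin{itemize}
	\item In 2002 Asan and Sanver showed that Pareto optimality and weak path independence can take over the role of positive responsiveness (see \cite{AsanSanver}).

	\item In 2003 Woeginger characterized majority rule for two candidates by neutrality, Pareto optimality and reducibility to subsocieties (see \cite{Woeginger}). The last axiom says that the outcome does not change if each ballot is replaced by the outcome of the election held without that ballot.

	\item In 2004 Miroiu gave another characterization for two candidates in terms of the decisions of subsocieties (see \cite{Miroiu}).

	\item In 2006 Goodin and List extended May's theorem to any number of candidates (see \cite{GoodinList}).

	\item In 2023 Krukowski did the same for Woeginger's theorem (see \cite{Krukowski}). He used anonymity, Woeginger's three axioms and the duel property: if all votes go to two candidates, nobody else can win.
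\end{itemize}

The duel property is vacuous for two candidates, and it follows from neutrality for four or more \cite[Lemma 1]{Krukowski}. Krukowski remarks that it appears to be needed for three, but his independence theorem does not cover it. We know of no later work on this point. Our question is what the axiom protects us from. \emph{With three candidates and no duel property, how far from majority rule can a voting method be?}

One might expect the damage to be confined to close elections. Indeed, the induction in \cite{Krukowski} invokes the duel property only when the leaders are tied, where it prevents the office from going to a compromise candidate. However, reducibility passes such a decision on to larger electorates, and the deviation can grow. For three candidates and rules satisfying the other four axioms, we prove the following:

\begin{itemize}
	\item There is a rule which elects every candidate who has at least one vote and trails both rivals by at least three. The proportion of $n$-voter profiles in which it elects the last-placed candidate tends to $1$ (Theorem \ref{thm:last}).

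	\item No test on electorates of bounded size can rule out a large deviation. A rule may agree with majority rule up to any given number of voters, and still elect the last-placed candidate on any prescribed limiting proportion of the vote counts without abstentions (Theorem \ref{thm:family} and Corollary \ref{cor:density}).

	\item If every evenly split duel without abstentions ends in a tie, then a lead of two votes always wins, and a lead of one gives a win or a tie (Theorem \ref{thm:stable}).
\end{itemize}

The first and third results are separated by a single vote count. The only evenly split duel without abstentions which the rule of Theorem \ref{thm:last} does not declare a tie is the one with three votes against three.

\section{Three candidates: tallies and reports}
\label{section:toolbox}

The candidates are $1,2,3$. The symbol $0$ denotes an abstention when it is a ballot and a tie when it is an outcome. A profile is a sequence $P=(P_1|\ldots|P_n)$ of $n\ge1$ ballots from $\{0,1,2,3\}$, and a social choice function $f$ assigns an outcome in $\{0,1,2,3\}$ to every profile. We use the axioms of \cite{Krukowski}, where candidate $i$ is written as $e_i$.

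\begin{description}
	\item[\hspace{0.4cm} Anonymity (A).] Reordering the ballots does not change the outcome.

	\item[\hspace{0.4cm} Neutrality (N).] We have $f(\tau P)=\tau f(P)$ for every permutation $\tau$ of the candidates, where $\tau 0=0$.

	\item[\hspace{0.4cm} Pareto optimality (PO).] If exactly one candidate receives votes, this candidate wins.

	\item[\hspace{0.4cm} Reducibility to subsocieties (RS).] If $n\ge2$ and $P^{-l}$ is $P$ without its $l$-th ballot, then $f(P)=f(f(P^{-1})|\ldots|f(P^{-n}))$.

	\item[\hspace{0.4cm} Duel property (DP).] If all ballots lie in $\{0,i,j\}$ for two candidates $i,j$, then so does the outcome.
\end{description}

We call $f$ an \emph{admissible rule} if it satisfies \textbf{(A)}, \textbf{(N)}, \textbf{(PO)} and \textbf{(RS)}. By \cite[Theorem 3]{Krukowski}, the majority rule $\Maj$ is the only admissible rule satisfying \textbf{(DP)}.

An anonymous function depends only on the \emph{tally} $t=(a,b,c;z)$, which lists the scores of candidates $1,2,3$ and the number of abstentions. From now on all functions are defined on tallies. We write $[i]$ for the tally of a single ballot $i$, so that $t=a[1]+b[2]+c[3]+z[0]$. The \emph{size} of $t$ is $a+b+c+z$.

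If the size is at least $2$, we say that a voter with ballot $i$ \emph{reports} $f(t-[i])$, and we call this outcome the \emph{$i$-report}. The tally of all reports is
$$T_f t:=a\,[f(t-[1])]+b\,[f(t-[2])]+c\,[f(t-[3])]+z\,[f(t-[0])],$$
where terms with coefficient zero are omitted. Axiom \textbf{(RS)} becomes $f(T_ft)=f(t)$.

A tally is \emph{sorted} if $a\ge b\ge c$. Its \emph{lead} is then $a-b$, its \emph{middle score} is $b$, and its \emph{remainder} is
$$r:=c+z.$$
We call the $r$ voters who support neither $1$ nor $2$ the \emph{remaining voters}. A tally with $r=0$ is a \emph{pure duel}. For an unsorted tally, these notions refer to its sorted version.

A tally is \emph{Pareto for $i$} if $i$ is the only candidate with a positive score, and it is a \emph{triple tie} if $a=b=c$ (possibly zero). Tallies of these two kinds are called \emph{trivial}. A nontrivial sorted tally has $b\ge1$. We shall often use the following consequences of symmetry, the first of which is essentially \cite[Lemma 2]{Krukowski}.

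\begin{description}
	\item[\hspace{0.4cm} (S1)] A neutral function never elects a candidate whose score equals that of a rival. Conversely, any assignment of outcomes to sorted tallies which respects this restriction extends uniquely by neutrality.

	\item[\hspace{0.4cm} (S2)] If $f$ is neutral, then $T_f$ commutes with permutations of the candidates. If moreover $a=b$, then the $1$- and $2$-reports are both $0$, both $3$, or $1$ and $2$ in some order. The analogous statement holds if $b=c$.

	\item[\hspace{0.4cm} (S3)] If $f$ satisfies \textbf{(N)} and \textbf{(PO)}, then $T_f$ maps triple ties to triple ties and Pareto tallies for $i$ to Pareto tallies for $i$. Hence \textbf{(RS)} holds at trivial tallies.

	\item[\hspace{0.4cm} (S4)] If $f$ is admissible, $t=(a,b,0;z)$ and $T_ft=(b,0,a;z)$, then $f(t)=0$. Indeed, $T_ft=\tau t$ for a $3$-cycle $\tau$, so $f(t)=\tau f(t)$.
\end{description}

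Pure duels can be analysed on their own, and they leave very little freedom.

\begin{lemma}
\label{lem:pure}
\begin{enumerate}
	\item If $f$ is admissible, then $f(a,b,0;0)=1$ whenever $a\ge b+2$. Furthermore, $f(b+1,b,0;0)$ equals $1$ if $f(b,b,0;0)=0$, and equals $0$ otherwise.

	\item Let $k\ge3$. Suppose that $f$ satisfies \textbf{(N)} and \textbf{(PO)} and agrees with $\Maj$ on sorted pure duels, except that
	\begin{equation}
	f(k,k,0;0)=3,\qquad f(k+1,k,0;0)=0.
	\label{eq:seed}
	\end{equation}
	Then for every nontrivial pure duel $t$, the tally $T_ft$ is trivial or a pure duel, and $f(T_ft)=f(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part we use induction on the size of $t=(a,b,0;0)$, where $a>b$. By \textbf{(PO)} we may assume $b\ge1$. The $2$-report is $1$. If $a\ge b+2$, or if $a=b+1$ and $f(b,b,0;0)=0$, then the $1$-report is $0$ or $1$, so $T_ft$ is Pareto for $1$. Otherwise the $1$-report is $3$ by (S1). Then $T_ft=(b,0,b+1;0)$ and (S4) applies.

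For the second part let $t=(a,b,0;0)$ with $a\ge b\ge1$. If $a=b\ne k+1$, then $T_ft=t$. If $a=b=k+1$, then all reports are $0$. If $t=(k+1,k,0;0)$, then $T_ft=(k,0,k+1;0)$. In all other cases $T_ft$ is Pareto for $1$. Each time $f(T_ft)=f(t)$.
\end{proof}

We call a tally a \emph{landslide for $i$} if it is Pareto for $i$, or if it is a pure duel which $i$ leads by at least two votes. The functions in both parts of Lemma \ref{lem:pure} elect $i$ at every landslide for $i$.

Our second tool lets us define a rule on a suitable set of tallies and ignore the others. In the theory of means, the analogue of $T_f$ is iterated in order to extend a mean to one more variable (see \cite{Horwitz,LawsonLim}). We borrow this idea.

\begin{lemma}
\label{lem:extension}
Let $D$ be a set of tallies which is closed under permutations of the candidates and contains all trivial tallies. Let $h:D\to\{0,1,2,3\}$ be neutral and agree with $\Maj$ on trivial tallies. Suppose that for every neutral extension $g$ of $h$ to all tallies, and every nontrivial sorted $t\in D$, we have
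\begin{equation}
T_gt\in D\qquad\text{and}\qquad h(T_gt)=h(t).
\label{eq:closed}
\end{equation}
Then $h$ extends to an admissible rule.
\end{lemma}
\begin{proof}
By (S2) and (S3), condition \eqref{eq:closed} holds for all $t\in D$ of size at least $2$. We define the extension $f$ by induction on the size. Tallies of size $1$ are trivial, and there we put $f=h$.

Suppose that $f$ is defined and neutral on sizes below $n$, and agrees there with $h$ on $D$. This determines the map $T=T_f$ on tallies of size $n$. It coincides with $T_g$, where $g$ equals $f$ on sizes below $n$, equals $h$ on $D$, and is $0$ elsewhere. Hence $T$ commutes with permutations and satisfies \eqref{eq:closed}. For $t$ of size $n$ put
$$f(t):=\left\{\begin{array}{cl}
h(T^jt) & \text{ if }T^jt\in D\text{ for some }j\ge0,\\
0 & \text{ if there is no such }j.
\end{array}\right.$$
By \eqref{eq:closed} the value does not depend on $j$. The function $f$ is neutral, extends $h$ and satisfies $f(Tt)=f(t)$. It satisfies \textbf{(PO)} because $h$ does.
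\end{proof}

\section{Reducibility without the duel property}
\label{section:main}

It is instructive to see first how a compromise in tied elections can escape from the neighbourhood of a tie. Suppose that $f$ is admissible, agrees with $\Maj$ whenever the middle score is at most $1$, and behaves on pure duels as in the second part of Lemma \ref{lem:pure} with $k=3$. Suppose also that candidate $3$ wins at $(2,2,0;1)$ and $(3,3,0;1)$. Then \textbf{(RS)} gives, in turn,
\begin{align*}
f(3,2,0;1)&=f(3,0,3;0)=2, & f(4,2,0;1)&=f(3,4,0;0)=0,\\
f(4,3,0;1)&=f(0,0,4;4)=3, & f(a,3,0;1)&=f(4,0,a;0)=3\quad(a\ge5).
\end{align*}
A candidate with no votes thus defeats a rival with arbitrarily many. Our main result shows that this behaviour can spread to nearly all elections.

\begin{theorem}
\label{thm:last}
There is an admissible rule $f$ such that
$$f(a,b,c;z)=3\qquad\text{whenever}\qquad a\ge b\ge3,\quad c\le b-2,\quad c+z\ge1,$$
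except that the tallies $(b,b,b-2;2)$ with $b\ge4$ result in a tie. On sorted pure duels, $f$ differs from $\Maj$ only at $(3,3,0;0)$ and $(4,3,0;0)$, where it equals $3$ and $0$, respectively.

In particular, every candidate who has at least one vote and trails both rivals by at least three votes is the winner. If $n$ ballots are drawn independently from a fixed distribution which gives every candidate positive probability, then $f$ elects the last-placed candidate with probability tending to $1$ as $n\to\infty$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:extension}. The set $D$ consists of the trivial tallies, on which $h=\Maj$, and of five disjoint families of nontrivial sorted tallies, together with their permutations.

\begin{description}
	\item[\hspace{0.4cm} (I)] $b=1$ or $r=0$. Here $h=\Maj$, except that $h(3,3,0;0)=3$ and $h(4,3,0;0)=0$.

	\item[\hspace{0.4cm} (II)] $b=2$, $c\le1$ and $r\ge1$. Here $h$ is given by the table
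	$$\begin{array}{c|cccc}
	 & a=2 & a=3 & a=4 & a\ge5\\ \hline
	r=1 & 3&2&0&1\\
	r=2 & 0&3&0&1\\
	r\ge3 & 3&3&0&1
	\end{array}$$

	\item[\hspace{0.4cm} (III)] $b\ge3$, $c\le b-2$ and $r\ge1$. Here $h=3$, except that $h(b,b,b-2;2)=0$ for $b\ge4$.

	\item[\hspace{0.4cm} (IV)] $b\ge3$ and $c=b-1$. Here $h$ is given by the following table, in which a star marks tallies that are left out of $D$:
	$$\begin{array}{c|cccc}
	 & a=b & a=b+1 & a=b+2 & a\ge b+3\\ \hline
	z=0 & 3&3&3&3\\
	z=1 & 0&2&2&*\\
	z=2 & 3&2&3&*\\
	z\ge3 & 3&*&*&*
	\end{array}$$

	\item[\hspace{0.4cm} (V)] $a>b=c\ge2$ and $z\le2$. Here $h=1$, except that $h(3,2,2;2)=0$.
\end{description}

These values respect (S1), so they define a neutral function on $D$. Every landslide for $i$ lies in $D$ and has value $i$. We fix a neutral extension $g$ of $h$, write $T=T_g$, and verify \eqref{eq:closed} for each family.

\case{Case 1: Family (I).}
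Pure duels are covered by Lemma \ref{lem:pure}. If $b=1$, all reports are those of $\Maj$. Then $Tt$ is Pareto for $1$ if $a\ge2$, and $Tt=t$ if $t=(1,1,0;z)$.

\case{Case 2: Family (II).}
The $2$-report is $1$. The $1$-report is $2$ if $a=2$, and otherwise it is the entry for $(a-1,r)$. All remaining voters report the entry for $(a,r-1)$, where the row $r=0$ reads $0,1,1,1$. So $Tt$ is Pareto for $1$ if $a\ge5$, and otherwise it is as follows:
$$\begin{array}{c|ccc}
 & a=2 & a=3 & a=4\\ \hline
r=1 & (2,2,0;1)&(3,0,3;0)&(3,4,0;0)\\
r=2 & (2,2,2;0)&(2,2,0;3)&(2,0,4;2)\\
r=3 & (2,2,0;3)&(2,0,6;0)&(2,0,4;3)\\
r\ge4 & (2,2,r;0)&(2,0,r+3;0)&(2,0,4;r)
\end{array}$$
After sorting, each entry is trivial or belongs to (I), (II) or (V). The values of $h$ in the four rows are $(3,2,0)$, $(0,3,0)$, $(3,3,0)$ and $(3,3,0)$, as required.

\case{Case 3: Family (III).}
First let $r=1$. If $b\ge4$, then the $1$- and $2$-reports are $3$ by (III), so $Tt$ is a landslide for $3$. If $b=3$, then (I), (II) and (III) give
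$$Tt=\left\{\begin{array}{cl}
(3,3,1;0)&\text{ if }a=3,\\
(0,0,4;4)&\text{ if }a=4,\\
(4,0,a;0)&\text{ if }a\ge5,
\end{array}\right.$$
and each of these tallies has value $3$.

Next let $r\ge2$ and $a>b$. The remaining voters report $3$. If the $1$-report is also $3$, then $a+r\ge b+3$ voters report $3$ and the other $b$ voters make a common report. Hence $Tt$ is a landslide for $3$. Otherwise $t=(b+1,b,b-2;2)$ with $b\ge4$. Here the $1$-report is $0$, and the $2$-report is $h(b+1,b-1,b-2;2)=3$ by (IV). So $Tt$ is Pareto for $3$.

Finally let $r\ge2$ and $a=b$. If $b=3$ or $c\le b-3$, then the $1$- and $2$-reports are $3$, by (II) or (III) respectively. The other reports are $0$ or $3$ by (S1), so $Tt$ is Pareto for $3$. We are left with $t=(b,b,b-2;z)$, where $b\ge4$. The $3$-report is $3$. The $0$-report is $3$ as well, unless $z=3$, when it is $0$.
\begin{itemize}
	\item If $z=2$, the $2$-report is $h(b,b-1,b-2;2)=2$. Hence $Tt=(b,b,b;0)$, which has value $0$.
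	\item If $z=3$, then by (S2) the tally $Tt$ is Pareto for $3$ or equal to $t$.
	\item If $z\ne2,3$, then by (S2) the tally $Tt$ is Pareto for $3$ or equal to $(b,b,b-2+z;0)$. The latter has value $3$: by (III) if $z=0$, by (IV) if $z=1$, and by (V) if $z\ge4$.
\end{itemize}

\case{Case 4: Family (IV).}
The $3$-report is $3$, unless $a=b\ge4$ and $z=2$, when it is $0$. The $2$-report is $g(a,b-1,b-1;z)$. For $z\le2$ it equals $1$ by (V), with the single exception of $t=(3,3,2;2)$. For that tally $Tt=(0,0,2;8)$, which has the required value $3$.

If $z=0$ and $a>b$, then $Tt=(b,0,a+b-1;0)$ is a landslide for $3$. If $z=0$ and $a=b$, then $Tt=t$. For the other tallies with $z\le2$, the tally $Tt$ is as follows:
$$\begin{array}{c|ccc}
 & a=b & a=b+1 & a=b+2\\ \hline
z=1 & (b,b,b;0)&(b,0,b;b+1)&(b,b+2,b;0)\\
z=2 & (b,b,0;b+1)&(b,2,2b;0)&(b,b+4,b-1;0)
\end{array}$$
The first row has values $0,2,2$, by (S1), (III) and (V). Throughout the second row the last-placed candidate wins, by (III) or (IV), so the values are $3,2,3$. This agrees with the definition of $h$.

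If $z\ge3$, then $a=b$ and all remaining voters report $3$. By (S2), the tally $Tt$ is Pareto for $3$ or equal to $(b,b,b-1+z;0)$, which has value $3$ by (V).

\case{Case 5: Family (V).}
Abstainers, if there are any, report $1$. Let $a=b+1$. The $1$-report is $0$, and the $3$-report $h(b+1,b,b-1;z)$ is $2$ or $3$ by (II) and (IV). Thus (S2) gives $Tt=(z,b,b;b+1)$. If $z=b=2$, this is a triple tie, as required. Otherwise $z<b$, and the last-placed candidate $1$ wins at $Tt$ by (II), (III) or (IV).

If $t=(4,2,2;2)$, then all voters except the abstainers report $0$, so $Tt$ is Pareto for $1$. For every other tally with $a\ge b+2$ the $1$-report is $1$. By (S2), the tally $Tt$ is then Pareto for $1$ or equal to $(a+z,b,b;0)$, and in both cases it has value $1$.

\medskip
Lemma \ref{lem:extension} now yields the rule $f$. If $c\ge1$ and $a\ge b\ge c+3$, then the tally belongs to (III) and is not exceptional, so candidate $3$ wins. For independent ballots, all three scores are positive with probability tending to $1$. The difference of any two scores is a sum of $n$ independent, identically distributed, bounded and nonconstant random variables. By the central limit theorem, it lies in $[-2,2]$ with probability tending to $0$. This proves the last claim.
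\end{proof}

The rule just constructed departs from $\Maj$ already for five voters, so one may suspect an accident of small numbers. The next family shows that the departure can be postponed for as long as we like. It is given by a closed formula.

\begin{theorem}
\label{thm:family}
Let $k\ge4$, and let $\varphi$ be a nondecreasing integer-valued function on $\{k,k+1,\ldots\}$ with $1\le\varphi(b)\le b-2$. Define $f_\varphi$ on sorted tallies $t=(a,b,c;z)$ by
$$f_\varphi(t):=\left\{\begin{array}{cl}
3 & \text{ if }b\ge k\text{ and }1\le r\le\varphi(b),\\
3 & \text{ if }(a,b,r)=(k,k,0)\text{ or }(k-1,k-1,1),\\
2 & \text{ if }(a,b,r)=(k,k-1,1),\\
0 & \text{ if }(a,b,r)=(k+1,k,0)\text{ or }(k+1,k-1,1),\\
\Maj(t) & \text{ otherwise,}
\end{array}\right.$$
and extend it by neutrality. Then $f_\varphi$ is admissible, and it agrees with $\Maj$ whenever there are at most $2k-2$ voters.
\end{theorem}
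\begin{proof}
The definition respects (S1) and \textbf{(PO)}, and its first four lines concern sizes at least $2k-1$. It remains to check \textbf{(RS)}. By (S2), (S3) and Lemma \ref{lem:pure}, it suffices to consider nontrivial sorted tallies with $r\ge1$.

Write $T=T_{f_\varphi}$. Put $\varphi(k-1):=1$, and $\varphi(b):=0$ for $b\le k-2$. Then $\varphi$ is still nondecreasing, and
\begin{equation}
f_\varphi(t)=\Maj(t)\qquad\text{if }b\le k-2\text{ or }r>\varphi(b).
\label{eq:outside}
\end{equation}

\case{Case 1: $b\le k-2$ or $r\ge\varphi(b)+2$.}
Deleting a ballot does not raise the middle score, and it lowers the remainder by at most one. So all reports are those of $\Maj$. If $a>b$, then $Tt$ is Pareto for $1$. If $a=b$, then $Tt=(b,b,0;r)$, which has value $0$ by \eqref{eq:outside}.

\case{Case 2: $b\ge k-1$ and $r=\varphi(b)+1$.}
Here $c\le r\le b-1$. Deleting a vote for $1$ or $2$ therefore preserves the remainder, and the $1$- and $2$-reports are those of $\Maj$. The remaining voters make a common report. It is $3$ if $a=b$, and it is $2$ or $3$ if $a=b+1$.

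If $a=b$, then $Tt=(b,b,r;0)$, which has value $0$ by \eqref{eq:outside}. If $a=b+1$, then $Tt$ is $(b,r,0;b+1)$ or $(b,0,r;b+1)$. Since $r<b$ and $b+1>\varphi(r)$, its value is $1$. If $a\ge b+2$, then $Tt$ is a landslide for $1$.

\case{Case 3: $b\ge k$ and $2\le r\le\varphi(b)$.}
The remaining voters report $3$. If $a>b$, the $1$-report is also $3$, so $Tt$ is a landslide for $3$. If $a=b$, then by (S2) the tally $Tt$ is Pareto for $3$ or equal to $(b,b,r;0)$, which has value $3$.

\case{Case 4: $b\ge k-1$ and $r=1$.}
If $b>k$, then the $1$- and $2$-reports are $3$, and $Tt$ is a landslide for $3$. For $b\in\{k-1,k\}$ we compute:
$$\begin{array}{cc|cc}
b & a & Tt & f_\varphi(Tt)\\ \hline
k-1 & k-1 & (k-1,k-1,0;1) & 3\\
k-1 & k & (k,0,k;0) & 2\\
k-1 & k+1 & (k,k+1,0;0) & 0\\
k-1 & \ge k+2 & \text{Pareto for }1 & 1\\
k & k & (k,k,1;0) & 3\\
k & k+1 & (0,0,k+1;k+1) & 3\\
k & \ge k+2 & (k+1,0,a;0) & 3
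\end{array}$$
In every row the last entry equals $f_\varphi(t)$.
\end{proof}

\begin{corollary}
\label{cor:density}
For every $N\ge1$ and $p\in[0,1]$ there is an admissible rule which agrees with $\Maj$ for at most $N$ voters and has the following property. Among the tallies of size $n$ without abstentions, the proportion won by the last-placed candidate tends to $p$, and the proportion won by the leader tends to $1-p$. In particular, there are continuum many admissible rules.
\end{corollary}
\begin{proof}
Take $k\ge4$ with $2k-2\ge N$, and for $\lambda\in[0,1]$ let $\varphi(b):=\max\{1,\lfloor\lambda(b-2)\rfloor\}$. There are $\binom{n+2}{2}$ tallies of size $n$ with $z=0$. On all but $O(n)$ of them, $f_\varphi$ elects the last-placed candidate if the sorted scores satisfy $c<\lambda b$, and the leader otherwise.

The sorted vote shares form a triangle with vertices $(1,0,0)$, $(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$. The line $c=\lambda b$ joins the first vertex to the point $(1,1,\lambda)/(2+\lambda)$ on the opposite side. So the part where $c<\lambda b$ has relative area $3\lambda/(2+\lambda)$. This equals $p$ for $\lambda=2p/(3-p)$.
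\end{proof}

\section{Duels without abstentions}
\label{section:duels}

Each rule of Section \ref{section:main} lets candidate $3$ win exactly one sorted pure duel, namely $(k,k,0;0)$ for a single $k$. We now show that such a violation is necessary for any serious deviation from majority rule.

\begin{description}
	\item[\hspace{0.4cm} Pure duel property (PDP).] We have $f(b,b,0;0)=0$ for every $b\ge1$.
\end{description}

By (S1) and Lemma \ref{lem:pure}, an admissible rule satisfies \textbf{(PDP)} if and only if it satisfies \textbf{(DP)} on profiles without abstentions. The conclusion below, however, holds for all profiles.

\begin{theorem}
\label{thm:stable}
Let $f$ be an admissible rule satisfying \textbf{(PDP)}. If the lead is at least two, then the leader wins. If the lead is one, then the leader wins or there is a tie. There is such a rule for which a lead of one can result in a tie.
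\end{theorem}
\begin{proof}
By Lemma \ref{lem:pure} we have $f=\Maj$ on pure duels. Call $b$ \emph{regular} if the leader wins at every tally with middle score $b$ and positive lead. We prove by induction on $b$ that the first two assertions hold for middle score $b$, and that
\begin{equation}
b\text{ is regular}\qquad\text{or}\qquad f(b+1,b,0;1)=0.
\label{eq:alternative}
\end{equation}
The score $0$ is regular by \textbf{(PO)}, so let $b\ge1$. We begin with the tallies $(b+1,b,c;z)$ with $c<b$. By the inductive assumption, their $2$-report is $1$. By (S1), there are two cases.

\case{Case 1: $f(b,b,0;1)=0$.}
We first note that $f(b,b,1;0)=0$. For $b=1$ this is a triple tie. For $b\ge2$ the $2$-report at $(b,b,1;0)$ is $0$ or $1$ by the inductive assumption, and the $3$-report is $0$. So the reports either are all $0$ or form the tally $(b,b,0;1)$, and the outcome is $0$.

We now show by induction on $r$ that $f(b+1,b,c;z)=1$ for $c<b$. For $r=0$ this is a pure duel. For $r\ge1$, there are $b+r$ voters who report $1$, and the other $b+1$ report $f(b,b,c;z)\in\{0,3\}$. If this report is $0$, then \textbf{(PO)} applies. If it is $3$, then $r\ge2$ and the reports form the pure duel $(b+r,0,b+1;0)$, which candidate $1$ wins.

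\case{Case 2: $f(b,b,0;1)=3$.}
We have $f(b,b-1,0;1)\ne0$, since otherwise all reports at $(b,b,0;1)$ would be $0$. Hence $b-1$ is regular by \eqref{eq:alternative}. At every tally $(b,b,c;z)$ with $c<b$, the $1$-report is therefore $2$ and the $2$-report is $1$. Induction on $r$ now shows that, for $c<b$, the outcomes
$$v_r:=f(b,b,c;z),\qquad u_r:=f(b+1,b,c;z)$$
depend only on $r=c+z$. Indeed, once this is known for $r-1$, axiom \textbf{(RS)} gives
$$v_r=f\big(b[1]+b[2]+r[v_{r-1}]\big),\qquad u_r=f\big((b+1)[v_r]+b[1]+r[u_{r-1}]\big).$$

We have $u_0=1$ and $v_1=3$, so $u_1=f(b+1,0,b+1;0)=0$. This is \eqref{eq:alternative} for $b$. We claim that $u_r\in\{0,1\}$ for all $r$. Let $r\ge2$ and $u_{r-1}\in\{0,1\}$.
\begin{itemize}
	\item If $v_r=0$, then $u_r=1$ by \textbf{(PO)}.
	\item If $v_r=3$ and $u_{r-1}=1$, then $u_r=f(b+r,0,b+1;0)=1$.
	\item If $v_r=3$ and $u_{r-1}=0$, then $T_f(b+1,b,0;r)=(b,0,b+1;r)$, so $u_r=0$ by (S4).
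\end{itemize}

\medskip
In both cases, a lead of one with $c<b$ gives the outcome $0$ or $1$. For $a\ge b+2$ and $c<b$ we use induction on the size. The $2$-report is $1$, because the middle score drops to $b-1$. Every other report comes from a smaller tally with middle score $b$, lowest score below $b$ and positive lead, so it is $0$ or $1$. Hence candidate $1$ wins by \textbf{(PO)}.

It remains to consider $a>b=c$. By (S1) the outcome, the $1$-report and the $0$-report all lie in $\{0,1\}$. If $a\ge b+2$, or if we are in Case 1, then the $3$-report $f(a,b,b-1;z)$ is $1$ by what we have proved. So is the $2$-report, by (S2), and candidate $1$ wins. In particular, $b$ is regular in Case 1. This completes the induction.

For the last assertion we use Lemma \ref{lem:extension}. Let $D$ consist of the trivial tallies and pure duels, where $h=\Maj$, and of the permutations of two further tallies, where
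$$h(1,1,0;1)=3,\qquad h(2,1,0;1)=0.$$
The map $T_g$ fixes tied pure duels and sends other pure duels to Pareto tallies for the leader. It also fixes $(1,1,0;1)$ and sends $(2,1,0;1)$ to $(2,0,2;0)$. Thus \eqref{eq:closed} holds, and the resulting rule satisfies \textbf{(PDP)}.
\end{proof}

We close by returning to the restrictions in Theorem \ref{thm:last}. Lemma \ref{lem:pure} shows that the condition $c+z\ge1$ cannot be removed. Nor can all the exceptions near ties be removed, even in large elections.

\begin{theorem}
There is no admissible rule $f$ and no integer $K$ such that $f(a,b,c;z)=3$ whenever $a\ge b\ge K$, $c<b$ and $c+z\ge1$.
\end{theorem}
\begin{proof}
Suppose that $f$ and $K$ exist, and let $b\ge\max\{K,2\}$. Three successive applications of \textbf{(RS)} give
\begin{align*}
f(b+1,b,b;0)&=f(0,b,b;b+1)=1,\\
f(b+1,b,b;1)&=f(1,b,b;b+1)=1,\\
f(b+1,b+1,b;1)&=f(b+1,b+1,b+1;0)=0.
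\end{align*}
The last line contradicts the assumption that $f(b+1,b+1,b;1)=3$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{AsanSanver} Asan, G., Sanver, M.R., 2002. Another characterization of the majority rule. Econ. Lett. 75, 409--413.

\bibitem{GoodinList} Goodin, R.E., List, C., 2006. A conditional defense of plurality rule: generalizing May's theorem in a restricted informational environment. American Journal of Political Science 50(4), 940--949.

\bibitem{Horwitz} Horwitz, A., 2002. Invariant means. J. Math. Anal. Appl. 270, 499--518.

\bibitem{Krukowski} Krukowski, M., 2023. Majority rule as a unique voting method in elections with multiple candidates. arXiv:2310.12983.

\bibitem{LawsonLim} Lawson, J., Lim, Y., 2008. A general framework for extending means to higher orders. Colloq. Math. 113, 191--221. arXiv:math/0612293.

\bibitem{May} May, K.O., 1952. A set of independent necessary and sufficient conditions for simple majority decision. Econometrica 20(4), 680--684.

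\bibitem{Miroiu} Miroiu, A., 2004. Characterizing majority rule: from profiles to societies. Econ. Lett. 85, 359--363.

\bibitem{Woeginger} Woeginger, G.J., 2003. A new characterization of the majority rule. Econ. Lett. 81, 89--94.
\end{thebibliography}

\end{document}
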